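# AN ADAPTIVE ESTIMATOR OF THE DENSITIES OF RANDOM COMPONENTS OF A MIXTURE WITH UNKNOWN CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet estimators of the densities of components of a mixture with varying concentrations are built from the concentrations. We ask whether the concentrations are needed if the densities are drawn independently at random. The densities are assumed to be bounded, to have exact smoothness indices, and to have weakly correlated wavelet coefficients. Either the indices are distinct, or the coefficients satisfy a fourth-order non-Gaussianity condition. The concentrations are unknown and of bounded variation, and their averages over a given number of blocks form a nondegenerate matrix. We find the minimax rate of convergence in probability in the integral metrics and attain it without knowing the indices. A component can be estimated uniformly consistently if and only if no other index exceeds its own by more than $1/2$. If all indices equal $s$, the rate is $N^{-\min(s,1/2)/(2s+1)}$. The densities need not vanish anywhere.

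*Mathematics Subject Classification.* Primary 62G07; Secondary 62H25, 42C40.

*Key words and phrases.* Wavelets, mixture, unknown concentrations, adaptive estimator, independent components, minimax rate.

## 1. Introduction

A sample from a mixture with varying concentrations consists of independent observations $\xi_1,\dots,\xi_N$, where $\xi_i$ has the density

$$p^i(x)=\sum_{m=1}^M w_i^m p_m(x).\tag{1}$$

Here $M\ge2$, the functions $p_m$ are the densities of the components, and $w_i=(w_i^1,\dots,w_i^M)$ is a probability vector. Let $W=(w_i^m)$ and $\Gamma=N^{-1}W^TW$.

Pokhyl'ko [15] estimates $p_m$ by combining the weights $W\Gamma^{-1}e_m$ of Maĭboroda [14] with the wavelet thresholding of [6]. That paper removes from the estimator first the parameters of the Besov space and then the bound for $\|p_m\|_\infty$. The matrix $W$ remains as an input. We ask whether it can be removed as well.

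In the worst case over a Besov ball it cannot. Suppose that $1/2\le p_1,p_2\le 3/2$ and that $\theta>0$ is small. The distribution of the sample does not change if $p_1$, $w_i^1$, $w_i^2$ are replaced by

$$\frac{p_1-\theta p_2}{1-\theta},\qquad (1-\theta)w_i^1,\qquad w_i^2+\theta w_i^1 .$$

However, the new first component repeats every small oscillation of the second one, which is unlikely for unrelated populations. We therefore let $p_1,\dots,p_M$ be *independent random densities*. They are drawn once from unknown laws, and the sample is then drawn from (1). All probabilities below include both stages.

Let $s_m>0$ be the exact smoothness of $p_m$, and put

$$\bar s=\max_l s_l,\qquad t_m=\max_{l\ne m}s_l .$$

Under the conditions of Section 2, the minimax rate of estimation of $p_m$ is

$$\rho_m=\max\big(N^{-s_m/(2s_m+1)},\varepsilon_m\big),\qquad
\varepsilon_m\asymp\begin{cases}N^{-(1/2+s_m-t_m)/(2\bar s+1)},&t_m<s_m+1/2,\\ (\ln N)^{-1/2},&t_m=s_m+1/2,\\ 1,&t_m>s_m+1/2.\end{cases}\tag{2}$$

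The first term is the rate for known concentrations. The second is the price of not knowing them.

Section 2 constructs data-driven weights, and Section 3 shows that the resulting wavelet estimator attains (2) whenever $t_m\le s_m+1/2$. The matching lower bound, for all three cases, is proved in Section 4. Section 5 contains examples.

The non-identifiability of mixtures with unknown varying concentrations is analyzed in [11]. It is usually removed by an irreducibility or anchor condition, which requires each component to dominate the others somewhere. Consistency under irreducibility is proved in [13]. Fan, Ke, and Shi [7] obtain optimal rates for smooth densities, starting from a topic-model estimator that relies on anchors. Such conditions fail for densities lying between $1/2$ and $3/2$. Another approach [9, 12] uses independence of the coordinates of multivariate observations, and so does not apply to scalar data. Our assumption is of a different kind, and it leads to different rates.

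The algebraic part of our construction is borrowed from blind source separation. Joint diagonalization of cumulant matrices is due to [5], and that of covariance matrices to [4]. Separation in a wavelet basis appears in [18]. The closest method is that of Abry, Didier, and Li [2], who diagonalize the wavelet covariances of mixed fractional processes at two fixed scales. They observe the processes directly on a growing interval and estimate the demixing matrix at the parametric rate. Here the interval is fixed and the functions are seen only through a sample. The scale must then be chosen from the data, and the exponents and the boundary in (2) appear. To our knowledge, these have not been obtained before.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, $\|\cdot\|_r$ is the norm of $L_r[0,1]$, and $e_m$ is the $m$-th coordinate vector. As in [15], $2^j\simeq x$ means $2^j\le x<2^{j+1}$.

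## 2. Estimation of the weights

Let $1$ and $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the orthonormal basis of $L_2[0,1]$ obtained by periodizing bounded compactly supported wavelets. Then $\sum_k|\psi_{jk}|\le C2^{j/2}$ and $\|\psi_{jk}\|_1\le C2^{-j/2}$. By the Hölder inequality,

$$\Big\|\sum_k v_k\psi_{jk}\Big\|_r\le C2^{j(1/2-1/r)}\Big(\sum_k|v_k|^r\Big)^{1/r}.\tag{3}$$

We fix $r\in[2,\infty)$.

**Concentrations.** Fix $L\ge M$ and let $N$ be a multiple of $4L$. Divide the indices $1,\dots,N$ into $L$ consecutive blocks of equal length. Let $A$ be the $L\times M$ matrix whose rows are the averages of $w_i$ over the blocks. We write $W\in\mathcal W_N(V,\gamma)$, where $\gamma>0$, if

$$\sum_{i<N}\sum_m|w_{i+1}^m-w_i^m|\le V,\qquad |Ax|\ge\gamma|x|\quad\text{for all }x\in\mathbb R^M.\tag{4}$$

The matrix $\Gamma-A^TA/L$ is the average of the within-block covariance matrices of the $w_i$, so its norm is at most $V^2/L$. Hence the usual condition $\lambda_{\min}(\Gamma)\ge\gamma_0>0$ implies the second inequality in (4), with $\gamma^2=L\gamma_0/2$, for every $L\ge2V^2/\gamma_0$.

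**Components.** Call a family of random variables $(y_\lambda)$ an *$R$-Bessel family* if

$$\mathsf E\Big(\sum v_\lambda y_\lambda\Big)^2\le R\sum v_\lambda^2$$

for all finitely supported nonrandom $(v_\lambda)$. Orthogonal variables with second moments at most $R$ are an example.

Let $s>0$ and $R\ge1$. For a random density $p$ on $[0,1]$ put $z_{jk}=2^{j(s+1/2)}\int p\psi_{jk}$. Consider the following conditions.

- **(P1)** $\|p\|_\infty\le R$ almost surely, and $\mathsf E|z_{jk}|^r\le R$ for all $j,k$.
- **(P2)** $(z_{jk})_{j,k}$ is an $R$-Bessel family.
- **(P3)** For every $j$ there is a random variable $\sigma_j\in[1/R,R]$ such that $\mathsf E\big(2^{-j}\sum_kz_{jk}^2-\sigma_j\big)^2\le R2^{-j}$.
- **(P4)** For every $j$ and $q=2,3,4$ there is a number $\mu_{jq}\in[-R,R]$ such that $(z_{jk}^q-\mu_{jq})_k$ is an $R$-Bessel family. Moreover, $\mu_{j2}\ge1/R$, and $\kappa_j=\mu_{j4}-3\mu_{j2}^2$ satisfies $|\kappa_j|\ge1/R$.

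Let $\mathcal P_2(s,R)$ be the class of laws satisfying (P1)–(P3), and let $\mathcal P_4(s,R)$ be the class satisfying (P1), (P2), and (P4). Condition (P4) implies (P3) with $\sigma_j=\mu_{j2}$, so $\mathcal P_4\subset\mathcal P_2$. Condition (P3) says that the smoothness is exactly $s$. It is akin to the self-similarity conditions used for confidence bands [8].

We assume that $W\in\mathcal W_N(V,\gamma)$, that $p_1,\dots,p_M$ are independent, and that one of two cases holds.

- **Case I.** The numbers $s_m$ are distinct, and the law of $p_m$ belongs to $\mathcal P_2(s_m,R)$.
- **Case II.** The numbers $s_m$ are arbitrary, and the law of $p_m$ belongs to $\mathcal P_4(s_m,R)$. Here we take $\sigma_j=\mu_{j2}$.

Quantities related to $p_m$ carry a superscript $m$. The parameters $M,L,V,\gamma,R,r,s_1,\dots,s_M$ and the basis are fixed, and constants may depend on them. The symbol $O_P$ and the phrase "with high probability" (with probability tending to one) are uniform over the concentrations and the laws. Define $J$ and $\varepsilon_m$ by

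$$2^J\simeq N^{1/(2\bar s+1)},\qquad \varepsilon_m^{-2}=\sum_{j=0}^J2^{j(1+2s_m-2t_m)}.\tag{5}$$

This agrees with (2).

**Construction.** Split every block into four cells according to the residue $c=1,\dots,4$ of the index modulo 4. Let $Y_{jk}^c\in\mathbb R^L$ consist of the averages of $\psi_{jk}(\xi_i)$ over the $c$-th cells of the $L$ blocks. Put

$$\hat C_j=2^{-j-1}\sum_k\big(Y^1_{jk}(Y^2_{jk})^T+Y^2_{jk}(Y^1_{jk})^T\big),\qquad
\hat T_j(u_1,\dots,u_4)=2^{-j}\sum_k\prod_{c=1}^4u_c\cdot Y^c_{jk}.$$

*Step 1: choice of the level.* Let $\hat J$ be the largest $j\in[1,\log_2N]$ for which the $M$-th largest eigenvalue of $\hat C_j$ is at least $1/N$. Let the columns of the $L\times M$ matrix $U$ be $M$ orthogonal leading eigenvectors of $\hat C_{\hat J}$, scaled so that $U^T\hat C_{\hat J}U=I$.

*Step 2: diagonalization.* In Case I form the matrices

$$F_h=2^{-h^2}U^T\hat C_{\hat J-h}U,\qquad 1\le h\le\hat J.$$

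In Case II form the $M^2$ matrices $F_{i_1i_2}$ with entries

$$(F_{i_1i_2})_{i_3i_4}=\hat T_{\hat J}(Ue_{i_1},\dots,Ue_{i_4})-\delta_{i_1i_2}\delta_{i_3i_4}-\delta_{i_1i_3}\delta_{i_2i_4}-\delta_{i_1i_4}\delta_{i_2i_3}.$$

Denote either family by $(F_\alpha)$, and let $\operatorname{off}(F)$ be the sum of squares of the off-diagonal entries of $F$. Choose measurably an orthogonal matrix $O$ minimizing $\sum_\alpha\operatorname{off}(O^TF_\alpha O)$. Put

$$b_m=UOe_m,\qquad \hat s_m=\big(\hat J^{-1}\log_2|b_m|-\tfrac12\big)^+,\qquad \hat s=\max_m\hat s_m .$$

*Step 3: correction on the boundary.* Let

$$\hat{\mathcal S}=\{l:\hat s_l\ge\hat s-\hat J^{-1/2}\},\qquad \hat K=\sum_{j=0}^{\hat J}N^{j/\hat J}\hat C_j.$$

If $\hat s_m\le\hat s-\frac12+\hat J^{-1/2}$, put

$$\tilde b_m=b_m-\sum_{l\in\hat{\mathcal S}}\frac{b_m^T\hat Kb_l}{b_l^T\hat Kb_l}\,b_l.\tag{6}$$

Otherwise put $\tilde b_m=b_m$. The weight vector $\hat a_m\in\mathbb R^L$ is $\tilde b_m$ divided by the sum of its coordinates. If these rules fail to define $\hat a_m$ for some $m$, take $\hat a_m=(1/L,\dots,1/L)$ for that $m$. If Step 1 fails, also take all $\hat s_m=0$.

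**Theorem 2.1.** *In Cases I and II there is a random renumbering of the pairs $(\hat a_m,\hat s_m)$ such that, for every $m$ with $t_m\le s_m+1/2$,*

$$A^T\hat a_m=e_m+O_P(\varepsilon_m),\qquad |\hat a_m|=O_P(1),\qquad \hat s_m=s_m+O_P(1/\ln N).$$

**Remark 2.1.** The construction uses only $M$, $L$, the basis, and the knowledge of which case holds. Components that violate $t_m\le s_m+1/2$ may be present, and they do not affect the conclusion for the others.

**Remark 2.2.** The proof uses only the orthonormality of the $\psi_{jk}$ and the fact that level $j$ has $2^j$ elements.

We need four lemmas.

**Lemma 2.1.** *Let $X^c=(X_k^c)_k$, $c=1,\dots,q\le4$, be independent random vectors of the same length. Let $x^c_k$ be numbers such that each $(X^c_k-x^c_k)_k$ is an $R$-Bessel family. Then*

$$\mathsf E\Big(\sum_k\Big[\prod_cX_k^c-\prod_cx_k^c\Big]\Big)^2\le C(R)\sum_k\big(1+\max_c|x_k^c|\big)^{2q-2}.$$

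*Proof.* The expression in square brackets equals

$$\sum_c(X_k^c-x_k^c)\prod_{c'<c}x_k^{c'}\prod_{c'>c}X_k^{c'}.$$

For each $c$, apply the Bessel property conditionally on the other vectors. Then use independence and $\mathsf E(X_k^{c'})^2\le2R+2(x_k^{c'})^2$. ∎

Put $z_{jk}=(z^1_{jk},\dots,z^M_{jk})^T$ and

$$G_j=\operatorname{diag}\big(2^{-j(s_m+1/2)}\big)A^T,\qquad S_j=2^{-j}\sum_kz_{jk}z_{jk}^T,\qquad \Sigma_j=\operatorname{diag}(\sigma_j^m),$$

$$C_j=G_j^T\Sigma_jG_j,\qquad |u|_j^2=|G_ju|^2+|u|^2/N .$$

In Case II also define a form on $\mathbb R^M$ by

$$T_j(x_1,\dots,x_4)=\sum_m\kappa_j^m\prod_c(x_c)_m+\sum(x_{c_1}^T\Sigma_jx_{c_2})(x_{c_3}^T\Sigma_jx_{c_4}),$$

where the last sum is over the three partitions of $\{1,2,3,4\}$ into pairs.

**Lemma 2.2.** *There are random variables $\eta_j\ge1$ with $\mathsf E\eta_j^2\le C$ such that, for all $j\ge0$ and $u,v\in\mathbb R^L$,*

$$\|S_j-\Sigma_j\|\le\eta_j2^{-j/2},\tag{7}$$

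$$|u^T(\hat C_j-G_j^TS_jG_j)v|\le\eta_j2^{-j/2}N^{-1/2}\big(|u|\,|v|_j+|u|_j|v|\big),\tag{8}$$

$$|u^T(\hat C_j-C_j)v|\le3\eta_j2^{-j/2}|u|_j|v|_j.\tag{9}$$

*In Case II, for all $u_1,\dots,u_4\in\mathbb R^L$,*

$$|\hat T_j(u_1,\dots,u_4)-T_j(G_ju_1,\dots,G_ju_4)|\le\eta_j2^{-j/2}\prod_c|u_c|_j.\tag{10}$$

*Proof.* The squared norm of a multilinear form on Euclidean spaces is at most the sum of its squared values on tuples of orthonormal basis vectors. The norms $|\cdot|$ and $|\cdot|_j$ are Euclidean and nonrandom, and the dimensions are fixed. It therefore suffices to bound the second moment of each form below at nonrandom arguments.

For (7), use (P3) on the diagonal and Lemma 2.1 with $q=2$ off the diagonal.

Write $u\cdot Y^c_{jk}=G_ju\cdot z_{jk}+\Delta_k^c(u)$. Let $A_c$ be the matrix of averages of $w_i$ over the $c$-th cells. By (4), $\|A_c-A\|\le C/N$. Given numbers $v_k$, put $g=\sum_kv_k\psi_{jk}$. Conditionally on the densities, $\sum_kv_k\Delta_k^c(u)$ has mean

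$$u^T(A_c-A)\Big(\int gp_m\Big)_{m\le M}$$

and variance at most $4LR|u|^2\|g\|_2^2/N$. Thus, conditionally on the densities, the four families $(\Delta_k^c(u))_k$ are independent Bessel families with constant $C|u|^2/N$.

The form on the left of (8) is the symmetrization of

$$2^{-j}\sum_k\Delta^1_k(u)\,(v\cdot Y^2_{jk})+2^{-j}\sum_k(G_ju\cdot z_{jk})\,\Delta_k^2(v).$$

These two bilinear forms have second moments at most $C2^{-j}|u|^2|v|_j^2/N$ and $C2^{-j}|u|_j^2|v|^2/N$. This proves (8). Inequality (9) follows from (7) and (8).

For (10), let $|u_c|_j=1$. Condition (P4) gives $\mathsf E|z_{jk}|^8\le C$. By Lemma 2.1, applied conditionally on the densities, $\hat T_j(u_1,\dots,u_4)$ differs from $2^{-j}\sum_k\prod_c(G_ju_c\cdot z_{jk})$ by a variable with second moment at most $C2^{-j}$.

Now apply Lemma 2.1 to powers of the coefficients of distinct components. For $\sum q_m=4$, it replaces $2^{-j}\sum_k\prod_m(z^m_{jk})^{q_m}$ by $\prod_m\mu^m_{jq_m}$ with an error of the same order. Here $\mu_{j0}^m=1$ and $\mu^m_{j1}=0$. These products are exactly the entries of $T_j$. ∎

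**Lemma 2.3.** *There is a constant $h_0$ such that, with high probability, $|\hat J-J|\le h_0$ and*

$$|Ux|_{\hat J}\le C|x|,\qquad |Ux|\le C|A^TUx|\qquad\text{for all }x\in\mathbb R^M.$$

*Proof.* Since $\gamma^2I\preceq A^TA\preceq LI$, the matrix $C_j$ has rank $M$, and its $M$-th eigenvalue satisfies $\lambda_M(C_j)\asymp2^{-j(2\bar s+1)}$. Choose an integer $h_0$ such that $\lambda_M(C_{J-h_0})\ge2/N$ and $\lambda_M(C_j)<1/(2N)$ for $j>J+h_0$.

We have $|u|_j^2\le R\,u^T(C_j+I/N)u$. By (9) and the Chebyshev inequality, outside an event of probability at most $C\sum_{j\ge J-h_0}2^{-j}$,

$$\tfrac23(NC_j+I)\preceq N\hat C_j+I\preceq\tfrac43(NC_j+I)\qquad\text{for all }j\ge J-h_0.\tag{11}$$

Comparing the $M$-th eigenvalues in (11) gives $|\hat J-J|\le h_0$.

Let $j=\hat J$ and $u=Ux$. Then $|u|^2/N\le u^T\hat C_ju=|x|^2$, and (11) gives $|u|_j^2\le3R|x|^2$. Let $u_0$ be the projection of $u$ on $\ker A^T=\ker C_j$. Inverting the second inequality in (11), we get

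$$|u_0|^2\le u^T(NC_j+I)^{-1}u\le\tfrac43u^T(N\hat C_j+I)^{-1}u\le\tfrac23|u|^2.$$

Hence $|A^Tu|\ge\gamma|u-u_0|\ge\gamma|u|/\sqrt3$. ∎

The next lemma is a perturbation bound of a known type (cf. [3]). We prove the version we need.

**Lemma 2.4.** *Let $Q$ be orthogonal and let $\Lambda_\alpha=\operatorname{diag}(\lambda_{\alpha1},\dots,\lambda_{\alpha M})$. Suppose that, with $\|\cdot\|_F$ the Frobenius norm,*

$$\sum_\alpha\|F_\alpha-Q^T\Lambda_\alpha Q\|_F^2\le\delta^2,\qquad \sum_\alpha(\lambda_{\alpha m}-\lambda_{\alpha l})^2\ge g^2>0\quad(m\ne l).$$

*If an orthogonal $O$ minimizes $\sum_\alpha\operatorname{off}(O^TF_\alpha O)$, then $QO$ is within $C(M)\delta/g$ of a signed permutation matrix.*

*Proof.* The criterion is at most $\delta^2$ at $Q^T$. By the triangle inequality,

$$\sum_\alpha\operatorname{off}\big((QO)^T\Lambda_\alpha QO\big)\le4\delta^2.$$

A column $x$ of $QO$ contributes to this sum the amount

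$$\sum_\alpha\big(|\Lambda_\alpha x|^2-(x^T\Lambda_\alpha x)^2\big)=\frac12\sum_{m,l}x_m^2x_l^2\sum_\alpha(\lambda_{\alpha m}-\lambda_{\alpha l})^2\ge\frac{g^2}2\big(1-\max_mx_m^2\big).$$

So $x$ is within $4\delta/g$ of some $\pm e_m$. If $\delta/g$ is small, orthogonal columns correspond to distinct $m$. Otherwise the assertion is trivial. ∎

*Proof of Theorem 2.1.* We work on the event of Lemma 2.3. There $\hat J$ takes at most $2h_0+1$ values, so bounds in probability for each of these values also hold at $\hat J$.

*Separation at one level.* Put $j=\hat J$ and $H=\Sigma_j^{1/2}G_jU$. By (9) and Lemma 2.3, $\|H\|\le C$ and $H^TH=I+O_P(2^{-J/2})$. The polar decomposition gives an orthogonal $Q$ with $H=Q+O_P(2^{-J/2})$. We verify the conditions of Lemma 2.4 with $\delta=O_P(2^{-J/2})$ and a constant $g$.

In Case I take

$$\Lambda_h=2^{-h^2}\operatorname{diag}\big(2^{h(2s_m+1)}\sigma^m_{j-h}/\sigma^m_j\big),$$

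so that $2^{-h^2}U^TC_{j-h}U=H^T\Lambda_hH$. Since $|u|_{j-h}\le2^{h(\bar s+1/2)}|u|_j$, inequality (9) gives

$$\|F_h-Q^T\Lambda_hQ\|\le C2^{-h^2+h(2\bar s+3/2)}\big(\eta_{j-h}2^{-J/2}+\|H-Q\|\big).$$

The sum over $h$ is $O_P(2^{-J/2})$. Now fix $h$ with $2^{2h|s_m-s_l|}\ge2R^4$ for all $m\neq l$. For large $N$ we have $h\le\hat J$, and any two diagonal entries of $\Lambda_h$ differ by at least $2^{-h^2}R^{-2}$.

In Case II put $k_m=\kappa_j^m/(\sigma_j^m)^2$ and $\Lambda_{i_1i_2}=\operatorname{diag}(k_mQ_{mi_1}Q_{mi_2})$. By (10) and Lemma 2.3,

$$F_{i_1i_2}=Q^T\Lambda_{i_1i_2}Q+O_P(2^{-J/2}).$$

The rows of $Q$ are orthonormal, so for $m\ne l$

$$\sum_{i_1,i_2}(k_mQ_{mi_1}Q_{mi_2}-k_lQ_{li_1}Q_{li_2})^2=k_m^2+k_l^2\ge2R^{-6}.$$

Thus Lemma 2.4 applies in both cases. After renumbering the $b_m$ and changing their signs,

$$\Sigma_j^{1/2}G_jb_m=HOe_m=e_m+O_P(2^{-J/2}).$$

The signs do not affect $\hat a_m$ or $\hat s_m$. In terms of $g_{ml}=(A^Tb_m)_l$, we have, with high probability,

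$$g_{mm}\asymp2^{J(s_m+1/2)},\qquad g_{ml}=O_P(2^{Js_l})\quad(l\ne m),\qquad |b_m|\asymp|A^Tb_m|.\tag{12}$$

*The smoothness indices.* Put $d_m=\bar s-s_m$. The conditions $t_m<s_m+1/2$ and $t_m=s_m+1/2$ are equivalent to $d_m<1/2$ and $d_m=1/2$, respectively. By (12),

$$\hat s_m=s_m+O_P(1/J)\ \text{ if }d_m\le\tfrac12,\qquad \hat s_m\le\bar s-\tfrac12+O_P(1/J)\ \text{ if }d_m>\tfrac12.$$

So with high probability $\hat{\mathcal S}$ equals $\mathcal S=\{l:d_l=0\}$, and the correction (6) is made exactly for those $m$ with $d_m\ge1/2$.

*The case $d_m<1/2$.* Here $\tilde b_m=b_m$ and $\varepsilon_m\asymp2^{J(t_m-s_m-1/2)}$. Hence (12) gives

$$A^T\tilde b_m/g_{mm}=e_m+O_P(\varepsilon_m).\tag{13}$$

*The case $d_m=1/2$.* We show that (13) still holds, now with $\varepsilon_m\asymp J^{-1/2}$. Let $l\in\mathcal S$, $u=b_m/g_{mm}$, $v=b_l/g_{ll}$, and $\theta_l=(A^Tu)_l$. By (12), $|u|$ and $|v|$ are $O_P(1)$, and

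$$(A^Tu)_n=O_P(2^{-Jd_n})\quad(n\ne m),\qquad (A^Tv)_n=O_P(2^{-J(d_n+1/2)})\quad(n\ne l).\tag{14}$$

From now on $j$ runs over $0,\dots,\hat J$, and the factors $O_P(\cdot)$ are bounded uniformly in $j$. By (14),

$$2^{j(\bar s+1/2)}G_ju=2^{j/2}e_m+x_j,\qquad 2^{j(\bar s+1/2)}G_jv=e_l+O_P(2^{-J/2}),$$

where $|x_j|=O_P(1)$ and $(x_j)_l=\theta_l$. Also $2^{j(\bar s+1/2)}N^{-1/2}\le C2^{(j-J)/2}$. Substituting in (7) and (8), we obtain

$$2^{j(2\bar s+1)}u^T\hat C_jv=\theta_l\sigma_j^l+2^{-j/2}\sum_kz^m_{jk}z^l_{jk}+O_P(1)\,\eta_j\big(2^{-j/2}+2^{(j-J)/2}\big),$$

$$2^{j(2\bar s+1)}v^T\hat C_jv=\sigma_j^l+O_P(1)\,\eta_j2^{-j/2}.$$

The absolute values of the remainders have sum $O_P(1)$.

Write $N^{j/\hat J}=\omega_j2^{j(2\bar s+1)}$. Then $\omega_j\asymp1$, and $\omega_j$ depends on the data only through $\hat J$. If $\hat J$ is replaced by any of its possible values $J'$, then (P2) and the independence of $p_m$ and $p_l$ give

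$$\mathsf E\Big(\sum_{j\le J'}\omega_j2^{-j/2}\sum_kz^m_{jk}z^l_{jk}\Big)^2\le R^2\sum_{j\le J'}\omega_j^2\le CJ.$$

Since $\sum_j\omega_j\sigma_j^l\asymp J$, it follows that

$$\frac{u^T\hat Kv}{v^T\hat Kv}=\theta_l+O_P(J^{-1/2}).$$

By (6) and (14),

$$A^T\tilde b_m/g_{mm}=A^Tu-\sum_{l\in\mathcal S}\theta_le_l+O_P(J^{-1/2})=e_m+O_P(J^{-1/2}),$$

which is (13).

*Normalization.* The rows of $A$ sum to one, so $\tilde b_m$ and $A^T\tilde b_m$ have the same sum of coordinates. Since $\varepsilon_m\to0$, relation (13) gives $A^T\hat a_m=e_m+O_P(\varepsilon_m)$. Finally, $\hat a_m$ lies in the range of $U$, so $|\hat a_m|=O_P(1)$ by Lemma 2.3. ∎

## 3. The adaptive estimator: convergence in the integral metric

Let $Y_{jk}=\frac14\sum_cY^c_{jk}$ be the vector of block averages of $\psi_{jk}(\xi_i)$. Define

$$\hat p_m=1+\sum_{j=0}^{\hat j_m}\sum_k(\hat a_m\cdot Y_{jk})\,\psi_{jk},\qquad 2^{\hat j_m}\simeq N^{1/(2\hat s_m+1)}.\tag{15}$$

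This is a weighted projective estimator as in [15], with the weights and the level taken from the data.

**Theorem 3.1** (Adaptive estimator). *In Cases I and II, with the numbering of Theorem 2.1,*

$$\|\hat p_m-p_m\|_r=O_P(\rho_m)$$

*for every $m$ such that $t_m\le s_m+1/2$.*

**Remark 3.1.** For $r=2$ the theorem holds for every orthonormal basis that consists of $1$ and of levels $\{\psi_{jk}\}_k$ with $2^j$ elements, the classes being defined in that basis. This follows from Remark 2.2 and the proof below, with the Parseval equality in place of (3).

**Proposition 3.1** (Rosenthal inequality; see [10, Appendix C]). *For $r\ge2$ and independent centered random variables $X_i$,*

$$\mathsf E\Big|\sum X_i\Big|^r\le C(r)\Big[\Big(\sum\mathsf EX_i^2\Big)^{r/2}+\sum\mathsf E|X_i|^r\Big].$$

*Proof of Theorem 3.1.* Let $\beta_{jk}=(\int p_l\psi_{jk})_{l\le M}$. Conditionally on the densities, $Y_{jk}$ has mean $A\beta_{jk}$. For $2^j\le N$, Proposition 3.1 and (P1) give

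$$\mathsf E|Y_{jk}-A\beta_{jk}|^r\le C\big(N^{-r/2}+N^{1-r}2^{j(r-2)/2}\big)\le CN^{-r/2}.$$

Let $\Pr_j$ be the projection on the span of $1$ and the levels $0,\dots,j$. Put

$$Z_j=\sum_{j'\le j}\sum_k(Y_{j'k}-A\beta_{j'k})\psi_{j'k}.$$

Applying (3) level by level, we get, for nonrandom $j$ with $2^j\le N$,

$$\mathsf E\big\||Z_j|\big\|_r\le C(2^j/N)^{1/2},\qquad \mathsf E\|p_l-\Pr\nolimits_jp_l\|_r\le C2^{-js_l},\qquad \mathsf E\|\Pr\nolimits_jp_l\|_r\le C.$$

For $j=\hat j_m$,

$$\hat p_m-p_m=\hat a_m\cdot Z_j+(\Pr\nolimits_jp_m-p_m)+\sum_l(A^T\hat a_m-e_m)_l\Pr\nolimits_jp_l .$$

Let $2^{j_m}\simeq N^{1/(2s_m+1)}$. Theorem 2.1 implies $\hat j_m-j_m=O_P(1)$. Thus, outside an event of arbitrarily small probability, $\hat j_m$ is one of a bounded number of nonrandom levels near $j_m$. The first two terms are therefore $O_P(N^{-s_m/(2s_m+1)})$ in $L_r$, and the last is $O_P(\varepsilon_m)$. ∎

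## 4. A lower bound

The lower bound holds in the weakest integral metric, and it allows the estimator to number the components in any way.

**Theorem 4.1.** *Let $s_1,\dots,s_M>0$, let $R$ be sufficiently large (depending on these numbers and on the wavelet), and let $\mathcal W_N(V,2\gamma)$ be nonempty for all large $N$. Then, for every $m$,*

$$\lim_{x\to0+}\ \liminf_{N\to\infty}\ \inf_{\tilde p_1,\dots,\tilde p_M}\ \sup\ \mathsf P\Big\{\min_n\|\tilde p_n-p_m\|_1\ge x\rho_m\Big\}=1.$$

*The infimum is over all estimators. The supremum is over $W\in\mathcal W_N(V,\gamma)$ and over independent components $p_n$ with laws in $\mathcal P_4(s_n,R)$ such that $1/2\le p_n\le3/2$.*

*With $N^{-s_m/(2s_m+1)}$ in place of $\rho_m$, the assertion also holds when $W$ is known.*

Since $\mathcal P_4\subset\mathcal P_2$, the theorem covers both cases. If $W$ is known, the proof of Theorem 3.1 applies with $\hat a_m=A(A^TA)^{-1}e_m$ and $\hat s_m=s_m$, and gives the rate $N^{-s_m/(2s_m+1)}$. We obtain the following.

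**Corollary 4.1.** *Under the conditions of Theorem 4.1, in Cases I and II and in every metric between $L_1$ and $L_r$:*

1. *The minimax rate in probability for $p_m$ is $\rho_m$. A uniformly consistent estimator exists if and only if $t_m\le s_m+1/2$.*
2. *This rate is the same as for known concentrations if and only if*
$$\frac{1/2+s_m-t_m}{2\bar s+1}\ge\frac{s_m}{2s_m+1}.$$
3. *In Case II with $s_1=\dots=s_M=s$, the rate is $N^{-\min(s,1/2)/(2s+1)}$.*

**Remark 4.1.** Adding $\theta p_l$ to $p_m$ translates $z^m_{jk}$ by $\theta2^{j(s_m-s_l)}z^l_{jk}$. The expected sum of squares of these translations is finite exactly when $s_l>s_m+1/2$. The position of the boundary therefore reflects Shepp's theorem [16] on translates of independent sequences. To get the rate, we must also bound what the sample reveals about the levels beyond $J$. This is done in Lemma 4.1.

We now construct the hypotheses. Fix $m$, an index $l\ne m$ with $s_l=t_m$, and a matrix $W\in\mathcal W_N(V,2\gamma)$. Let $\zeta^n_{jk}$ be independent variables with density $\pi(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Their second and fourth moments are $1/7$ and $1/21$, so their fourth cumulant is not zero. Put

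$$\tau_{nj}=2^{-j(s_n+1/2)},\qquad h_n=c_0\sum_{j,k}\tau_{nj}\zeta^n_{jk}\psi_{jk},$$

where $c_0>0$ is so small that $c_0\sum_{j,k}\tau_{nj}|\psi_{jk}|\le1/4$ for all $n$.

For $0\le\theta\le1/3$, hypothesis $\theta$ has the components

$$p_m=1+\frac{h_m}{1-\theta},\qquad p_n=1+h_n\quad(n\ne m).$$

They are independent, lie between $1/2$ and $3/2$, and have laws in $\mathcal P_4(s_n,R)$ for large $R$.

The concentration matrix of hypothesis $\theta$ is $W\big(I+\theta e_m(e_l-e_m)^T\big)$. The second factor is a stochastic matrix, so it does not increase the variation in (4). Its distance from $I$ is $\sqrt2\,\theta<1/2$. Hence the product belongs to $\mathcal W_N(V,\gamma)$.

Under hypothesis $\theta$, the conditional density of $\xi_i$ is $w_i\cdot f$, where

$$f_m=1+h_m+\theta h_l,\qquad f_n=1+h_n\quad(n\ne m).\tag{16}$$

Let $P_\theta$ be the unconditional law of the sample.

**Lemma 4.1.** *For every Borel set $B\subset[0,1]^N$,*

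$$|P_\theta(B)-P_0(B)|\le C\theta/\varepsilon_m.$$

*Proof.* The functional $\Psi(f)=\int_B\prod_i\big(w_i\cdot f(x_i)\big)\,dx$ is a continuous polynomial on $L_\infty^M$. At the random point (16) we have $0\le\Psi\le1$ and $\mathsf E\Psi=P_\theta(B)$.

Let $g=(g_1,\dots,g_M)$ be bounded functions with zero integrals. The derivative of $\Psi$ in the direction $g$ is the conditional expectation, given $f$, of

$$\mathbf 1_B\sum_i\frac{w_i\cdot g(\xi_i)}{w_i\cdot f(\xi_i)}.$$

The summands are conditionally independent and centered, and $f_n\ge1/2$. So the square of the derivative is at most $2N\sum_n\|g_n\|_2^2$. Writing $\partial^n_{jk}\Psi$ for the derivative in the direction $\psi_{jk}e_n$, we conclude that

$$\sum_{n,j,k}(\partial^n_{jk}\Psi)^2\le2N.\tag{17}$$

The series for $h_l$ converges uniformly, whence

$$\frac d{d\theta}P_\theta(B)=\sum_{j,k}D_{jk},\qquad D_{jk}=c_0\tau_{lj}\,\mathsf E\big[\zeta^l_{jk}\,\partial^m_{jk}\Psi\big].\tag{18}$$

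Let $\iota(z)=4z/(1-z^2)$ and $\chi(z)=(1-z^2)/6$ be the score and the Stein kernel [17] of $\pi$. For a variable $\zeta$ with density $\pi$ and a polynomial $\varphi$, integration by parts gives

$$\mathsf E\varphi'(\zeta)=\mathsf E\,\iota(\zeta)\varphi(\zeta),\qquad \mathsf E\,\zeta\varphi(\zeta)=\mathsf E\,\chi(\zeta)\varphi'(\zeta).$$

Also $\mathsf E\,\iota(\zeta)^2=10$. The function $\Psi$ is a polynomial in each $\zeta^n_{jk}$, and

$$\frac{\partial\Psi}{\partial\zeta^m_{jk}}=c_0\tau_{mj}\,\partial^m_{jk}\Psi,\qquad \frac{\partial\Psi}{\partial\zeta^l_{jk}}=c_0\tau_{lj}\big(\partial^l_{jk}\Psi+\theta\,\partial^m_{jk}\Psi\big).$$

Applying the first identity in $\zeta^m_{jk}$, and then the second in $\zeta^l_{jk}$, we get two more expressions:

$$D_{jk}=\frac{\tau_{lj}}{\tau_{mj}}\,\mathsf E\big[\iota(\zeta^m_{jk})\,\zeta^l_{jk}\,\Psi\big],\tag{19}$$

$$D_{jk}=c_0\frac{\tau_{lj}^2}{\tau_{mj}}\,\mathsf E\big[\iota(\zeta^m_{jk})\,\chi(\zeta^l_{jk})\big(\partial^l_{jk}\Psi+\theta\,\partial^m_{jk}\Psi\big)\big].\tag{20}$$

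For $j\le J$ use (19). The variables $\iota(\zeta^m_{jk})\zeta^l_{jk}$ are independent and centered, with variance $10/7$. Since $|\Psi|\le1$,

$$\Big(\sum_{j\le J}\sum_kD_{jk}\Big)^2\le C\sum_{j\le J}2^j\frac{\tau_{lj}^2}{\tau_{mj}^2}=C\varepsilon_m^{-2}.$$

For $j>J$ use (18) if $s_l\le s_m$, and (20) if $s_l>s_m$. By (17) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{j>J}\sum_k|D_{jk}|\Big)^2\le CN\begin{cases}\sum_{j>J}2^{-2js_l},&s_l\le s_m,\\[2pt] \sum_{j>J}2^{j(2s_m-4s_l)},&s_l>s_m.\end{cases}$$

We have $N\asymp2^{J(2\bar s+1)}$, with $\bar s=s_m$ in the first case and $\bar s=s_l$ in the second. In both cases the bound is at most $C2^{J(1+2s_m-2s_l)}\le C\varepsilon_m^{-2}$. It remains to integrate in $\theta$. ∎

*Proof of Theorem 4.1.* It suffices to treat the two terms of $\rho_m$ separately.

*The term $\varepsilon_m$.* Put $y_n=\int f_n\psi_{00}$. Since $f_m-f_l=(1-\theta)(p_m-p_l)$, under hypothesis $\theta$ we have

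$$\int p_m\psi_{00}=y_l+\frac{y_m-y_l}{1-\theta}.$$

Let $A$ correspond to the fixed matrix $W$. The statistic $\hat y=(A^TA)^{-1}A^TY_{00}$ satisfies $\mathsf E|\hat y-y|^2\le C/N$ under every hypothesis. Put

$$\hat\beta(\theta)=\hat y_l+\frac{\hat y_m-\hat y_l}{1-\theta}.$$

Since $t_m>0$, definition (5) gives $N\varepsilon_m^2\to\infty$. Thus $\hat\beta(\theta)-\int p_m\psi_{00}=o_P(\varepsilon_m)$ under hypothesis $\theta$, uniformly in $\theta$.

Fix an integer $K\ge3$. For $i=1,\dots,K$ put $\theta_i=i\varepsilon_m/K^2\le1/3$ and

$$B_i=\Big\{|\hat y_m-\hat y_l|\ge\frac1K,\quad \min_n\Big|\int\tilde p_n\psi_{00}-\hat\beta(\theta_i)\Big|<\frac{\varepsilon_m}{2K^3}\Big\}.$$

When $|\hat y_m-\hat y_l|\ge1/K$, the numbers $\hat\beta(\theta_i)$ are at least $\varepsilon_m/K^3$ apart. So at most $M$ of the events $B_i$ occur at once, and $P_0(B_i)\le M/K$ for some $i$. For this $i$, Lemma 4.1 gives $P_{\theta_i}(B_i)\le C/K$.

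The variable $y_m-y_l=c_0(\zeta^m_{00}-(1-\theta_i)\zeta^l_{00})$ has a density bounded by $1/c_0$. Hence

$$P_{\theta_i}\{|\hat y_m-\hat y_l|<1/K\}\le C/K+o(1).$$

Under hypothesis $\theta_i$ we therefore have, with probability at least $1-C/K-o(1)$,

$$\min_n\|\tilde p_n-p_m\|_1\ge\frac{\varepsilon_m}{4K^3\|\psi_{00}\|_\infty}.$$

The term $o(1)$ does not depend on the estimator, and $K$ is arbitrary.

*The term $N^{-s_m/(2s_m+1)}$.* This is a standard Fano-type argument, valid for any fixed $W$. Take $\theta=0$ and $2^j\simeq N^{1/(2s_m+1)}$. Let $\mathsf P$ be the joint law of the variables $\zeta$ and the sample. Let $\mathsf Q$ be their joint law when level $j$ is deleted from $h_m$ before the sample is drawn.

All densities are at least $1/2$, so the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathsf P,\mathsf Q)\le CN2^{-2js_m}\le C2^j.$$

Put $\tilde\zeta_{nk}=(c_0\tau_{mj})^{-1}\int\tilde p_n\psi_{jk}$. Since $\sum_k|\psi_{jk}|\le C2^{j/2}$, the inequality $\min_n\|\tilde p_n-p_m\|_1\le x2^{-js_m}$ implies the event

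$$E=\Big\{\min_n\sum_k|\tilde\zeta_{nk}-\zeta^m_{jk}|\le Cx2^j\Big\}.$$

Under $\mathsf Q$ the vector $(\zeta^m_{jk})_k$ is independent of the sample and has density at most one. An $\ell_1$-ball of radius $t$ in $\mathbb R^d$ has volume $(2t)^d/d!$. Therefore $\mathsf Q(E)\le M(Cx)^{2^j}$.

The data processing inequality gives $\mathsf P(E)\ln(1/\mathsf Q(E))\le\mathrm{KL}(\mathsf P,\mathsf Q)+\ln2$. For small $x$ and large $N$, this yields $\mathsf P(E)\le C/\ln(1/x)$ for every estimator. The bound tends to zero with $x$. ∎

## 5. Examples

**Example 5.1** (Random wavelet series; cf. [1]). Let

$$p=1+c_0\sum_{j,k}2^{-j(s+1/2)}\zeta_{jk}\psi_{jk},$$

where the $\zeta_{jk}$ are independent, identically distributed, centered, nondegenerate, and bounded, and $c_0>0$ is small. For large $R$ the law of $p$ belongs to $\mathcal P_2(s,R)$. It belongs to $\mathcal P_4(s,R)$ if the fourth cumulant of $\zeta_{jk}$ is not zero.

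In particular, the $\zeta_{jk}$ may be uniform on $[-1,1]$. For a sufficiently smooth wavelet, this is the uniform distribution, in wavelet coordinates, on a ball of densities in the Besov space $B_{s\infty\infty}$. Thus densities chosen independently from such a ball can be recovered without the concentrations, although no estimator is uniformly consistent over the ball.

**Example 5.2** (Fixed shapes in random positions). Let $f_1,\dots,f_M$ be unknown bounded nonrandom densities on the circle $[0,1)$. Suppose that their Fourier coefficients satisfy

$$|\hat f_m(\nu)|\asymp\nu^{-s_m-1/2},\qquad \nu\ge1,$$

with distinct $s_m$. Let $p_m=f_m(\cdot-\vartheta_m)$, where the shifts $\vartheta_m$ are independent and uniform.

Order the real trigonometric system by frequency and cut it into levels of $2^j$ functions. The normalized coefficients of $p_m$ are bounded, and they are orthogonal as functions of $\vartheta_m$. The sum of squares of the sine and cosine coefficients at one frequency does not depend on $\vartheta_m$. Each level $j\ge2$ contains $2^{j-1}-1$ such pairs. Hence (P1)–(P3) hold for large $R$.

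By Remark 3.1, $\|\hat p_m-p_m\|_2=O_P(\rho_m)$ whenever $t_m\le s_m+1/2$. One random number per component is thus enough for the upper bound.

**Example 5.3.** Let $M=2$, $w_i^1=i/N$, and $w_i^2=1-i/N$, as in the simulation in [15]. For large $N$, condition (4) holds with $L=2$, $V=2$, and any $\gamma<1/2$. The table gives the rates (2), with the rates for known concentrations in brackets.

| $(s_1,s_2)$ | rate for $p_1$ | rate for $p_2$ |
|---|---|---|
| $(1/2,\,1/2)$ | $N^{-1/4}\quad[N^{-1/4}]$ | $N^{-1/4}\quad[N^{-1/4}]$ |
| $(2,\,2)$ | $N^{-1/10}\quad[N^{-2/5}]$ | $N^{-1/10}\quad[N^{-2/5}]$ |
| $(1,\,3/2)$ | $(\ln N)^{-1/2}\quad[N^{-1/3}]$ | $N^{-1/4}\quad[N^{-3/8}]$ |
| $(1/2,\,2)$ | no consistency $\quad[N^{-1/4}]$ | $N^{-2/5}\quad[N^{-2/5}]$ |

## 6. Concluding remarks

For independent random components from the classes of Section 2, the weights of the wavelet estimator can be found from the sample. The resulting rate is optimal, including its logarithmic order on the boundary $t_m=s_m+1/2$. For components of equal smoothness $s$, the concentrations do not improve the rate when $s\le1/2$. Beyond that point smoother densities are harder to estimate, because fewer of their coefficients rise above the sampling noise.

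The bounds are in probability, for known $M$ and fixed smoothness indices. The lower bound concerns the worst laws in the wavelet classes. It does not exclude faster rates for particular laws, such as the uniform distribution in Example 5.1 or the shifts in Example 5.2.
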